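# On the limits of invariance for functional Mahalanobis distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Mahalanobis distance is invariant under all invertible linear maps. The functional version of Berrendero, Bueno-Larraz and Cuevas is invariant under the isometries of $L^2[0,1]$. We study how far this property can be improved. First, the isometries and their multiples form a maximal invariance group. A Borel score that is invariant under one more invertible operator is almost surely constant for every centred Gaussian law with injective covariance. Second, a quite different group can be attained. For non-degenerate covariances of continuous Gaussian processes, we construct a Mahalanobis-type metric on $C[0,1]$ that is invariant under all continuous changes of time scale and of pointwise units. Its square has a weighted chi-square law for Gaussian data. At a new Gaussian trajectory it is estimated at the optimal rate $n^{-1/2}$, with no smoothness assumption. Third, this group is also maximal. A continuous score that is invariant under one more invertible operator depends only on the two endpoints of the interval.

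## 1. Introduction

*The Mahalanobis distance and its functional version*

The distance $((x-m)'\Sigma^{-1}(x-m))^{1/2}$ does not depend on the linear coordinates in which the data are recorded. For a process with covariance function $K$, its formal analogue is the norm $\|x-m\|_K$ of the reproducing kernel Hilbert space $\mathcal H(K)$. In infinite dimension this norm is infinite at almost every Gaussian trajectory. Berrendero, Bueno-Larraz and Cuevas (2020) solved the problem by projecting the curves on $\mathcal H(K)$ with a penalty $\alpha>0$. The result is
$$M_\alpha(x,m)=\|\mathcal K^{1/2}(\mathcal K+\alpha I)^{-1}(x-m)\|_2,$$
where $\mathcal K$ is the covariance operator on $L^2[0,1]$. They showed that $M_\alpha$ is a metric, found its Gaussian distribution and proved consistency of the plug-in estimator. They also pointed to invariance under a large class of operators as a desirable feature, and established it for isometries.

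*On the difficulties of enlarging the invariance group*

Two common transformations of functional data are not isometries. One is a change of time scale applied to the whole sample, as when growth curves are plotted against the square root of age. The other is a time-dependent change of units, as when prices are deflated. They generate the group
$$\mathcal W=\{x\mapsto a\cdot(x\circ h):\ a \text{ continuous and nowhere zero},\ h \text{ a homeomorphism of }[0,1]\}.$$
Units can be removed by standardizing. The time scale is harder to remove, since $M_\alpha$ needs a reference measure on $[0,1]$, and the only probability measure preserved by all homeomorphisms is $(\delta_0+\delta_1)/2$.

To discuss all possible definitions at once, we call any function $D(K,x)$ a *score*. Here $x$ plays the role of the deviation from the mean. If $X$ has covariance $K$ and $T$ is a bounded operator, let $T\cdot K$ be the covariance of $TX$. The score is *invariant under $T$* if $D(T\cdot K,Tx)=D(K,x)$ for all $K$ and $x$ in its domain.

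We show that the invariance of $M_\alpha$ cannot be extended, except by scalars, but that it can be exchanged for invariance under $\mathcal W$. Among continuous scores that define a metric, the latter cannot be extended either.

*The plan of this work*

Section 2 defines the new distance and reviews related work. Section 3 gives its basic properties. The two maximality theorems are in Section 4, and estimation is studied in Section 5.

## 2. A Mahalanobis distance free of time scale and units

For the non-degenerate covariances defined below, the proposed distance $M^*_\alpha$ has these features.

- It is a metric, comes from an inner product and has a single parameter $\alpha$.
- It is invariant under $\mathcal W$, and so is its plug-in estimator.
- It increases to $\|x-m\|_K$ as $\alpha\downarrow0$.
- Its Gaussian distribution has the same form as that of $M_\alpha$.

The idea is to let the process choose the reference measure. We use the distribution of the time at which a standardized Gaussian trajectory is most extreme.

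### 2.1 Gaussian maxima and the reference measure

Write $C=C[0,1]$, with norm $\|\cdot\|_\infty$. Let $\mathcal G$ be the set of covariance functions $K$ of centred Gaussian laws $\gamma_K$ on $C$. We write $K_n\Rightarrow K$ if $\gamma_{K_n}\to\gamma_K$ weakly.

Let $\mathcal G_0\subset\mathcal G$ consist of the *non-degenerate* covariances, those with $\iint K\,d\nu\,d\nu>0$ for every finite signed measure $\nu\ne0$. The support of $\gamma_K$ is a closed subspace, so by the Hahn–Banach theorem this means that $\gamma_K$ has full support. For example, $\mathcal G_0$ contains the covariance of every continuous stationary Gaussian process with a positive spectral density. If $T$ has dense range and $K\in\mathcal G_0$, then $T\cdot K\in\mathcal G_0$.

For $K\in\mathcal G$ with $\sigma(t)=K(t,t)^{1/2}>0$ on $[0,1]$, put
$$R(s,t)=\frac{K(s,t)}{\sigma(s)\sigma(t)},\qquad Z\sim\gamma_R .$$
For $z\in C$, let $\pi_z$ be the average of the Dirac masses at the first and last maximizers of $|z|$. These two points are semicontinuous, hence Borel, functions of $z$. Our reference measure is
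$$\mu_K=\mathbb E\,\pi_Z .$$

**Lemma 1.** *Let $K\in\mathcal G_0$.*

*(a) For each positive $a\in C$ and each non-empty compact $F\subset[0,1]$, the function $a|Z|$ has a unique maximizer on $F$ almost surely.*

*(b) The support of $\mu_K$ is $[0,1]$.*

*(c) If $K_n\in\mathcal G$ and $K_n\Rightarrow K$, then $K_n\to K$ uniformly and $\mu_{K_n}\to\mu_K$ weakly.*

*Proof.* (a) Lemma 2.6 of Kim and Pollard (1990) concerns a continuous Gaussian process on a $\sigma$-compact metric space whose increments between distinct points have positive variance. It states that, almost surely, the supremum is not attained at two points. Apply it to $(\epsilon,t)\mapsto\epsilon a(t)Z(t)$ on $\{-1,1\}\times F$.

(b) The functions $z$ for which all maximizers of $|z|$ lie in a given open subinterval form a non-empty open subset of $C$. This set has positive $\gamma_R$-measure.

(c) Let $Y_n\sim\gamma_{K_n}$ and $Y\sim\gamma_K$. If $(s_n,t_n)\to(s,t)$, the Gaussian vectors $(Y_n(s_n),Y_n(t_n))$ converge in law to $(Y(s),Y(t))$. Thus $K_n(s_n,t_n)\to K(s,t)$, which gives uniform convergence. Hence $\sigma_n>0$ for large $n$, and $Y_n/\sigma_n\to Z$ in law. The map $z\mapsto\pi_z$ is weakly continuous wherever $|z|$ has a unique maximizer. Part (a) and the continuous mapping theorem finish the proof. ∎

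### 2.2 The proposed distance

For $x\in C$ and $\alpha>0$, let
$$x_\alpha=\operatorname*{argmin}_{f\in\mathcal H(K)}\ \int\Big(\frac{x-f}{\sigma}\Big)^2d\mu_K+\alpha\|f\|_K^2,\qquad M^*_\alpha(x,m;K)=\|x_\alpha-m_\alpha\|_K .$$
If $\sigma$ vanishes somewhere, we set $M_\alpha^*=0$. This convention is needed only for sample covariances.

The functions $r_t=R(t,\cdot)$ are unit vectors of $\mathcal H(R)$. For any probability measure $\mu$, let $\mathcal R_\mu$ be the integral operator with kernel $R$ on $L^2(\mu)$, and let
$$S_\mu=\int r_t\otimes r_t\,d\mu(t)$$
act on $\mathcal H(R)$. Both operators are positive and have trace one. If $J:\mathcal H(R)\to L^2(\mu)$ is the natural map, then $J^*J=S_\mu$ and $JJ^*=\mathcal R_\mu$. Since $(S_\mu+\alpha I)^{-1}J^*=J^*(\mathcal R_\mu+\alpha I)^{-1}$, we may define
$$q(R,\mu,z)=\|(S_\mu+\alpha I)^{-1}J^*z\|_R^2=\big\langle\mathcal R_\mu(\mathcal R_\mu+\alpha I)^{-2}z,z\big\rangle_{L^2(\mu)}. \tag{1}$$

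**Proposition 1.** *Let $K\in\mathcal G$ have $\sigma>0$, and put $z=(x-m)/\sigma$. Let $\lambda_j$ be the positive eigenvalues of $\mathcal R_{\mu_K}$, with orthonormal eigenfunctions $e_j$.*

*(a) We have*
$$M_\alpha^*(x,m;K)^2=q(R,\mu_K,z)=\sum_j\frac{\lambda_j}{(\lambda_j+\alpha)^2}\langle z,e_j\rangle^2_{L^2(\mu_K)} .$$

*(b) If $K\in\mathcal G_0$, then $M^*_\alpha$ is a metric on $C$. As $\alpha\downarrow0$ it increases to $\|x-m\|_K$, understood as $\infty$ outside $\mathcal H(K)$.*

*Proof.* (a) Division by $\sigma$ is an isometry from $\mathcal H(K)$ onto $\mathcal H(R)$. The normal equations give $x_\alpha/\sigma=(S_{\mu_K}+\alpha I)^{-1}J^*(x/\sigma)$. Now use (1).

(b) Non-degeneracy, applied to measures with a density in $L^2(\mu_K)$, shows that $\mathcal R_{\mu_K}$ is injective. So the distance vanishes only if $z=0$ $\mu_K$-almost everywhere, and then $z=0$ by Lemma 1(b).

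The squared distance increases to $\sum_j\langle z,e_j\rangle^2/\lambda_j$. By Lemma 1(b), $J$ is injective. Its polar decomposition shows that this series is finite exactly when $z=Jf$ for some $f$, and that it then equals $\|f\|_R^2$. In that case $z=f$ everywhere, by continuity. ∎

### 2.3 Some earlier proposals and related results

The distances of Galeano, Joseph and Lillo (2015) and Ghiglietti, Ieva and Paganoni (2017) are built, like $M_\alpha$, on the spectrum of $\mathcal K$ in $L^2[0,1]$.

Zozoulenko, Cass and Gonon (2024) took up the invariance question. Their Proposition 2.13 shows that the unregularized Cameron–Martin norm is invariant under all bounded invertible operators. That norm is infinite at almost every trajectory of an infinite-dimensional Gaussian process. Theorem 2 below shows that no regularization can keep this invariance and still distinguish among trajectories. For their regularized distance, which uses a fixed Hilbert space, they give the estimation rate $O_P(n^{-1/4})$. In our setting the main difficulty in obtaining a rate is that the reference measure must also be estimated.

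Mosler and Polyakova (2018) list linear, rearrangement and function-scale invariance as possible postulates for functional depths. Chakraborty and Chaudhuri (2014) prove that several particular depths degenerate in infinite dimension. The results of Section 4 apply to whole classes of scores and locate the point at which degeneracy begins. Note that $\|(x-m)/\sigma\|_\infty$ is $\mathcal W$-invariant, but it ignores correlations and is not given by an inner product.

Canonical measures on metric spaces were studied by Leinster and Roff (2021). Ishiki (2026, Theorem 5.9) proved that every compact metric space can be given a measure of full support, continuously and compatibly with isometries. Applied to the metric $(1-R^2)^{1/2}$, his theorem provides another equivariant reference measure. It is obtained from an abstract selection theorem, whereas $\mu_K$ can be simulated directly and admits the quantitative bounds of Section 5. Averaging a Gaussian maximizer is also the idea behind the classical Steiner point of a convex body.

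## 3. Some properties of the proposed distance

### 3.1 Invariance

**Theorem 1.** *For all $T\in\mathcal W$, $K\in\mathcal G$ and $x,m\in C$, we have $M^*_\alpha(Tx,Tm;T\cdot K)=M^*_\alpha(x,m;K)$.*

*Proof.* Let $Tx=a\cdot(x\circ h)$. The new standard deviation is $|a|\cdot(\sigma\circ h)$, so we may assume $\sigma>0$. Since $a$ has constant sign, the new correlation is $R(h(s),h(t))$ and the new standardized curve is $\pm z\circ h$. Also $\pi_{Z\circ h}$ is the image of $\pi_Z$ under $h^{-1}$, so $\mu_{T\cdot K}$ is the image of $\mu_K$ under $h^{-1}$. Therefore $z\mapsto z\circ h$ is a unitary map from $L^2(\mu_K)$ to $L^2(\mu_{T\cdot K})$ that intertwines the two integral operators. The result follows from (1). ∎

### 3.2 Distribution under Gaussian models

**Proposition 2.** *If $X$ is Gaussian in $C$, with mean $m$ and covariance $K\in\mathcal G_0$, then*
$$M^*_\alpha(X,m;K)^2=\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^2}\,Y_j, \tag{2}$$
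*where the $Y_j$ are independent $\chi_1^2$ variables.*

*Proof.* The variables $\langle(X-m)/\sigma,e_j\rangle_{L^2(\mu_K)}$ are jointly Gaussian, centred and uncorrelated, with variances $\lambda_j$. Apply Proposition 1(a). ∎

### 3.3 Stability with respect to the covariance

**Proposition 3.** *Let $K_n\in\mathcal G$ and $K_n\Rightarrow K\in\mathcal G_0$. If $x_n\to x$ and $m_n\to m$ in $C$, then $M^*_\alpha(x_n,m_n;K_n)\to M_\alpha^*(x,m;K)$.*

*Proof.* By Lemma 1(c), the correlations $R_n$ and the standardized differences $z_n$ converge uniformly, and the reference measures $\mu_n$ converge weakly. Let $\mathcal R_n$ be the corresponding operators. For each $k\geq0$, $\langle\mathcal R_n^kz_n,z_n\rangle$ is the integral of a uniformly convergent sequence of continuous functions against $\mu_n^{\otimes(k+1)}$. It therefore converges to $\langle\mathcal R_{\mu_K}^kz,z\rangle$. All spectra lie in $[0,1]$, where $\lambda/(\lambda+\alpha)^2$ is a uniform limit of polynomials. ∎

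## 4. Two maximal invariance groups

### 4.1 The isometries of $L^2[0,1]$

Replacing $\alpha$ by $\alpha\operatorname{tr}\mathcal K$ makes $M_\alpha$ invariant under non-zero multiples of isometries. Nothing more can be added, however the score depends on the covariance.

**Theorem 2.** *Let $D(\mathcal K,x)\in[0,\infty]$ be defined for all injective covariance operators $\mathcal K$ on $L^2[0,1]$ and be Borel in $x\in L^2[0,1]$. Suppose that $D$ is invariant under all surjective linear isometries and under one bounded invertible operator $T$ that is not a multiple of an isometry. Then, for every such $\mathcal K$ and $X\sim N(0,\mathcal K)$, the variable $D(\mathcal K,X)$ is almost surely constant. In particular, if $D(\mathcal K,\cdot)$ is continuous, it is constant.*

*Proof.* Let $G$ be the group of invertible operators that leave $D$ invariant. Choose a unit vector $e$ that is not an eigenvector of $T^*T$. Then $u=(T^*)^{-1}e$ and $v=Te$ span a plane $P$, and $\langle u,v\rangle=1$. The group $G$ contains
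$$T(I-2e\otimes e)T^{-1}:\ x\mapsto x-2\langle x,u\rangle v .$$
This operator is the identity on $P^\perp$. On $P$ it has determinant $-1$, and it is a non-symmetric involution, so it is not orthogonal.

We now use the classical argument for the maximality of the rotations in $SL_2(\mathbb R)$. Operators on a plane are extended by the identity on its orthogonal complement. By the singular value decomposition, $G$ contains $A=\operatorname{diag}(c,1/c)$ on $P$ for some $c>1$. Let $U_\theta$ be the rotation of $P$ by $\theta$. As $\theta$ goes from $0$ to $\pi/2$, the norm of $A^kU_\theta A^k$ goes continuously from $c^{2k}$ to $1$. Hence, again by the singular value decomposition, $G$ contains every operator on $P$ with determinant $\pm1$. Conjugating by isometries gives the same for every plane.

Write $X=\sum_j\xi_jf_j$, where the $\xi_j$ are independent standard normal variables and the $f_j$ are the scaled eigenfunctions of $\mathcal K$. The operator that exchanges $f_i$ and $f_j$ has determinant $-1$ on their span, so it is in $G$. It also preserves $\mathcal K$. Thus $D(\mathcal K,X)$ is invariant under finite permutations of $(\xi_j)$, and it is almost surely constant by the Hewitt–Savage zero-one law. The last assertion holds because $N(0,\mathcal K)$ has full support. ∎

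### 4.2 Changes of time scale and units

We call a score $D:\mathcal G_0\times C\to\mathbb R$ *continuous* if $D(K_n,x_n)\to D(K,x)$ whenever $K_n\Rightarrow K$ in $\mathcal G_0$ and $x_n\to x$ in $C$. By Lemma 1(c), this holds for any score that is jointly continuous for uniform convergence of $K$ and $x$. By Proposition 3, it holds for $M_\alpha^*(x,0;K)$.

**Theorem 3.** *Let $D:\mathcal G_0\times C\to\mathbb R$ be continuous. Suppose that $D$ is invariant under $\mathcal W$ and under one bounded invertible operator $T\notin\mathcal W$ on $C$. Then $D(K,x)$ depends only on*
$$x(0),\quad x(1),\quad K(0,0),\quad K(0,1),\quad K(1,1).$$

*Proof.* Let $\mathcal S$ be the set of bounded operators with dense range that leave $D$ invariant. It is closed under products and contains the inverses of its invertible elements. Moreover,
$$T_k\in\mathcal S,\quad T_k\to L\text{ strongly},\quad L\text{ has dense range}\quad\Longrightarrow\quad L\in\mathcal S. \tag{3}$$
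Indeed, $T_kX\to LX$ for every trajectory $X$, so $T_k\cdot K\Rightarrow L\cdot K$.

As in the theory of closed matrix groups, consider the set of bounded operators
$$\mathfrak g=\{A:\ e^{sA}\in\mathcal S\text{ for all }s\in\mathbb R\}.$$
By (3) and the Lie product formula $e^{A+B}=\lim_k(e^{A/k}e^{B/k})^k$, it is a vector space. It is stable under conjugation by invertible elements of $\mathcal S$. It is closed under strong limits of sequences, since such sequences are bounded in norm and so their exponentials converge strongly.

The set $\mathfrak g$ contains every multiplication operator $P_\phi x=\phi x$, $\phi\in C$. Differentiating $e^{sP_\phi}Ae^{-sP_\phi}$ at $s=0$ shows that the commutator $[P_\phi,A]$ is in $\mathfrak g$ whenever $A$ is.

*Step 1: $\mathfrak g$ contains an operator that is not a multiplication.* Otherwise $TP_\phi T^{-1}$ and $T^{-1}P_\phi T$ are multiplications for all $\phi$. Conjugation by $T$ then defines an automorphism of the algebra $C$. Every such automorphism is composition with a homeomorphism $h$. Hence
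$$T\phi=TP_\phi T^{-1}(T1)=(\phi\circ h)\,T1 .$$
Since $T$ is onto, $T1$ has no zeros. So $T\in\mathcal W$, a contradiction.

*Step 2: $\mathfrak g$ contains the operator $E_ux=x(0)u$ whenever $u(0)=u(1)=0$.* Take $A\in\mathfrak g$ as in Step 1 and write $Ax(t)=\int x\,d\nu_t$. There is $t_0\in(0,1)$ such that $\nu_{t_0}$ is not carried by $\{t_0\}$, since otherwise $Ax=(A1)x$ by continuity. So $A\psi(t_0)\ne0$ for some $\psi\in C$ vanishing near $t_0$.

Split $\psi$ into its parts to the left and to the right of $t_0$, and conjugate by time reversal if necessary. We may then assume that $\psi=0$ on $[c,1]$, where $0<c<t_0$. Fix $c'\in(c,t_0)$ and choose $\phi,\chi\in C$ such that
$$\phi(t_0)=1,\quad \phi=0\text{ on }[0,c']\cup\{1\},\quad \chi=0\text{ on }[0,c],\quad\chi=1\text{ on }[c',1].$$
Since $\phi\psi=0$, $\chi\phi=\phi$ and $\chi\psi=0$, the space $\mathfrak g$ contains
$$A'=-[P_\phi,[P_\psi,A]]=P_\phi AP_\psi+P_\psi AP_\phi,\qquad [P_\chi,A']=P_\phi AP_\psi-P_\psi AP_\phi .$$
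Thus $B=P_\phi AP_\psi\in\mathfrak g$.

Let $w_kx=x\circ h_k$, where $h_k$ is an increasing homeomorphism equal to the identity on $[c',1]$ and $h_k(c)\to0$. Every $Bx$ vanishes on $[0,c']$, so $w_k^{-1}B=B$. Therefore
$$w_k^{-1}Bw_kx=\phi\,A\big(\psi\cdot(x\circ h_k)\big)\longrightarrow x(0)\,\phi\,A\psi\quad\text{in }C .$$
It follows that the closed subspace $\mathcal I=\{u:\ u(0)=u(1)=0,\ E_u\in\mathfrak g\}$ contains a function that does not vanish at $t_0$.

If $wx=a\cdot(x\circ h)$ with $a>0$ and $h$ increasing, then $wE_uw^{-1}=E_{wu}/a(0)$. So $w\mathcal I\subset\mathcal I$. Positive functions span $C$, and hence $\mathcal I$ is a closed ideal. Its set of common zeros is invariant under increasing homeomorphisms and omits $t_0$, so it equals $\{0,1\}$. A closed ideal of $C$ consists of all functions vanishing on its common zeros. This proves the claim.

*Step 3: $D$ ignores part of the interval.* Let $\ell(t)=(2+t)/3$ and
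$$Lx(t)=x(0)+t\,\big(x(\ell(t))-x(0)\big).$$
For $k\geq 3$, choose $b_k\in C$ with $0<b_k\le1$, $b_k(0)=1$ and $b_k(t)=t$ on $[1/k,1]$. Let $g_k$ be the homeomorphism that is the identity on $[0,1/k]$, equals $\ell$ on $[2/k,1]$ and is linear in between.

By Step 2, $I+E_{1-b_k}=\exp E_{1-b_k}$ belongs to $\mathcal S$. Hence so does
$$L_kx=(I+E_{1-b_k})\big(b_k\cdot(x\circ g_k)\big)=x(0)+b_k\cdot\big(x\circ g_k-x(0)\big).$$
Considering the three subintervals separately gives
$$\|L_kx-Lx\|_\infty\le\sup_{t\le1/k}|x(t)-x(0)|+\frac{4\|x\|_\infty}{k}\to0 .$$
The range of $L$ contains every $y\in C$ that is constant near $0$. To see this, take $x=y(0)$ on $[0,2/3]$ and $x(\ell(t))=y(0)+(y(t)-y(0))/t$ for $t>0$. So the range is dense, and $L\in\mathcal S$ by (3).

Consequently $D(K,x)=D(L\cdot K,Lx)$ depends only on the restrictions of $K$ and $x$ to $F_1=\{0\}\cup[2/3,1]$. By time reversal, it also depends only on their restrictions to $F_2=[0,1/3]\cup\{1\}$.

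*Step 4: gluing.* Suppose that $(K,x)$ and $(K',x')$ share the five values in the statement. Gaussian regression on the endpoints lets us realize $X\sim\gamma_K$ and $X'\sim\gamma_{K'}$ as
$$X=\zeta_0f_0+\zeta_1f_1+Y,\qquad X'=\zeta_0f_0'+\zeta_1f_1'+Y'.$$
Here $(\zeta_0,\zeta_1)$ is the common pair of endpoint values, the $f_i,f'_i$ are deterministic, and $(\zeta_0,\zeta_1)$, $Y$, $Y'$ are independent.

Take $\theta\in C$ equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put $x''=\theta x+(1-\theta)x'$, and let $K''$ be the covariance of $X''=\theta X+(1-\theta)X'$.

We check that $K''\in\mathcal G_0$. If $\int X''d\nu=0$ almost surely, independence gives $\int\theta Y\,d\nu=\int(1-\theta)Y'\,d\nu=0$. Then $\int\theta X\,d\nu$ is a linear combination of $X(0)$ and $X(1)$. Since $K\in\mathcal G_0$, the measure $\theta\nu$ is carried by $\{0,1\}$. The same holds for $(1-\theta)\nu$, and hence for $\nu$. So $\int X\,d\nu=\int X''d\nu=0$, and $\nu=0$.

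The pair $(K'',x'')$ agrees with $(K,x)$ on $F_1$ and with $(K',x')$ on $F_2$. By Step 3, $D(K,x)=D(K'',x'')=D(K',x')$. ∎

**Remark 1.** The endpoints cannot be removed from the conclusion. The bivariate Mahalanobis norm of $(x(0),x(1))$ is a continuous score. It is invariant under $\mathcal W$ and under every $I+E_u$ with $u(0)=u(1)=0$.

### 4.3 Vanishing variances

Our construction requires $\sigma>0$. No other construction can cover all of $\mathcal G$.

**Proposition 4.** *Let $B$ be the Brownian bridge and $K_B$ its covariance. If a $\mathcal W$-invariant score is defined at $K_B$ and is Borel in $x$, then $D(K_B,B)$ is almost surely constant.*

*Proof.* We use the classical representation $B(t)=\sqrt{t(1-t)}\;U\big(\log\frac t{1-t}\big)$, where $U$ is the stationary Gaussian process with covariance $e^{-|u-u'|/2}$. The operator
$$Tx(t)=\frac{1+t}{\sqrt2}\;x\Big(\frac{2t}{1+t}\Big)$$
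is in $\mathcal W$ and replaces $U$ by $U(\cdot+\log2)$. So $T\cdot K_B=K_B$, and $D(K_B,B)$ is invariant under this shift. The shift is ergodic because the covariance of $U$ tends to zero. ∎

## 5. A root-$n$ consistent estimator

Let $X_1,\dots,X_n$ be independent copies of a random element $X$ of $C$ with mean $m$ and covariance $K$. Let $\bar X$ be the sample mean and $\widehat K$ the sample covariance with divisor $n-1$. Define
$$\widehat M^*_\alpha(x,y)=M^*_\alpha(x,y;\widehat K).$$
By Theorem 1 this estimator is $\mathcal W$-invariant for every $n\geq2$. If the $g_i$ are independent standard normal variables, then given the data
$$(n-1)^{-1/2}\sum_{i=1}^ng_i(X_i-\bar X)\sim\gamma_{\widehat K}. \tag{4}$$
So $\widehat\mu=\mu_{\widehat K}$ can be sampled by standardizing (4) and locating the maximum of its absolute value.

**Theorem 4.** *Suppose that $\mathbb E\|X\|_\infty^2<\infty$, that $X$ satisfies the central limit theorem in $C$, and that $K\in\mathcal G_0$. Then, almost surely, $\widehat M^*_\alpha(x,\bar X)\to M^*_\alpha(x,m;K)$ for all $x\in C$. Moreover, $n\widehat M_\alpha^*(\bar X,m)^2$ converges in law to the series in (2).*

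*Proof.* Under the first two assumptions, the conditional law of $n^{-1/2}\sum g_i(X_i-m)$ converges weakly to $\gamma_K$ almost surely. This is the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.7). Since $\bar X\to m$ almost surely, (4) gives $\widehat K\Rightarrow K$ almost surely. The first claim follows from Proposition 3. The second follows from the same proposition and the continuous mapping theorem, applied to $(\gamma_{\widehat K},\sqrt n(\bar X-m))$. ∎

From now on $X$ is Gaussian, $K\in\mathcal G_0$, and
$$\kappa=\mathbb E\|Z\|_\infty^2 .$$
We have $1\le\kappa<\infty$ by Fernique's theorem. The symbol $\lesssim$ hides universal constants.

Estimating $\sigma$ multiplies the standardized process by a weight close to one, and this may move its maximizer a long way. The next lemma shows that the average effect is nevertheless linear in the perturbation. For positive $a\in C$, let $\tau$ be the maximizer of $a|Z|$ and put
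$$\Psi(a,Z)=a(\tau)^2\,r_\tau\otimes r_\tau .$$
Note that $\mathbb E\Psi(1,Z)=S_{\mu_K}$.

**Lemma 2.** *If $a,b\in C$ take values in $[1/2,2]$ and $\delta=\|a-b\|_\infty$, then*
$$\|\mathbb E\Psi(a,Z)-\mathbb E\Psi(b,Z)\|_{HS}\lesssim\kappa\delta,\qquad \mathbb E\|\Psi(a,Z)-\Psi(b,Z)\|_{HS}^2\lesssim\kappa\delta .$$

The second bound is related to those of Ota (2026) for Gaussian near-maximizers. By itself it would give only $\sqrt{\kappa\delta}$ in the first. The integration by parts below is a Gaussian form of a known device for comparing gradients of convex functions; see Delalande and Mérigot (2023).

*Proof.* First let the maximization run over a finite set $F$. On $F$, write $Z(t)=\langle\xi,r_t\rangle$, where $\xi$ is standard Gaussian in the span of $\{r_t:t\in F\}$. Put
$$p_1(\xi)=\max_{t\in F}a(t)|\langle\xi,r_t\rangle|,\quad p_2(\xi)=\max_{t\in F}b(t)|\langle\xi,r_t\rangle|,\quad s=p_1+p_2,\quad u=p_1-p_2 .$$
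Then $|u|\le\delta s$ and $\mathbb Es^2\le16\kappa$. Almost surely, $\Psi(a,Z)=\nabla p_1\otimes\nabla p_1$ and $\Psi(b,Z)=\nabla p_2\otimes\nabla p_2$.

We need two facts about the seminorm $s$. First, its Lipschitz constant $\Lambda$ satisfies $\Lambda^2\le\mathbb Es^2$, because $s(\xi)\ge|\langle w,\xi\rangle|$ for some $w$ of length $\Lambda$. Second, let $B$ be symmetric with operator norm at most one. Then $\mathbb Es(B\xi)^2\le\mathbb Es^2$ by Jensen's inequality, since $\xi$ has the law of $B\xi+(I-B^2)^{1/2}\xi'$ for an independent copy $\xi'$.

Let $f$ be the convolution of $p_i$ with a smooth, compactly supported density. It is convex, has bounded first and second derivatives, and satisfies $|\langle w,\nabla f\rangle|\le s(w)$ for all $w$. Gaussian integration by parts gives
$$\mathbb E\langle B\nabla f,\nabla u\rangle=\mathbb E\big[u\,\big(\langle B\xi,\nabla f\rangle-\operatorname{tr}(B\nabla^2f)\big)\big],$$
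$$\mathbb E[s\,\Delta f]=\mathbb E[s\,\langle\xi,\nabla f\rangle]-\mathbb E\langle\nabla s,\nabla f\rangle\le\mathbb Es^2+\Lambda^2\le2\,\mathbb Es^2 .$$
Convexity implies $|\operatorname{tr}(B\nabla^2f)|\le\Delta f$. Hence
$$|\mathbb E\langle B\nabla f,\nabla u\rangle|\le\delta\,\mathbb E[s(\xi)s(B\xi)]+\delta\,\mathbb E[s\,\Delta f]\le3\delta\,\mathbb Es^2 .$$
Letting the smoothing density shrink to a point, we get by bounded convergence
$$|\mathbb E\langle B\nabla p_i,\nabla u\rangle|\le48\,\kappa\delta,\qquad i=1,2. \tag{5}$$

Now $\langle B\nabla p_1,\nabla p_1\rangle-\langle B\nabla p_2,\nabla p_2\rangle=\langle B(\nabla p_1+\nabla p_2),\nabla u\rangle$. Taking the supremum over $B$ in (5) proves the first bound, even in trace norm. With $B=I$, (5) gives $\mathbb E|\nabla u|^2\le96\kappa\delta$. Since $|\nabla p_i|\le2$, we have $\|\Psi(a,Z)-\Psi(b,Z)\|_{HS}\le4|\nabla u|$, and the second bound follows.

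Finally, let $F$ increase to a dense subset of $[0,1]$. The maximizers converge almost surely by Lemma 1(a), and $t\mapsto r_t$ is continuous. Both bounds pass to the limit by bounded convergence. ∎

Put $N=n-1$. Taking orthonormal contrasts of the Gaussian sample, we can write
$$\widehat K(s,t)=\sigma(s)\sigma(t)Q(s,t),\qquad Q(s,t)=\frac1N\sum_{j=1}^NZ_j(s)Z_j(t).$$
Here the $Z_j$ are independent copies of $Z$, independent of $\bar X$. Let
$$v(t)=Q(t,t),\qquad \eta=\|Q-R\|_\infty,\qquad\Omega=\{\eta\le1/4\}.$$

We use Corollary 2 of Koltchinskii and Lounici (2017). For $N$ copies of a centred Gaussian element $Y$ of a separable Banach space, with covariance operator $\Sigma$, it gives
$$(\mathbb E\|\widehat\Sigma-\Sigma\|^2)^{1/2}\lesssim\|\Sigma\|\max\{\sqrt{r/N},\,r/N\},\qquad r=(\mathbb E\|Y\|)^2/\|\Sigma\|.$$
On $C$, the operator norm is the supremum norm of the kernel. Therefore
$$\mathbb E\eta^2\lesssim\kappa/N\qquad\text{for }N\ge\kappa/2. \tag{6}$$
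In what follows, $S_{\widehat\mu}$ is formed with the true correlation $R$.

**Lemma 3.** *If $N\ge\max\{4,\kappa\}$, then $\mathbb E\big[1_\Omega\|S_{\widehat\mu}-S_{\mu_K}\|_{HS}\big]\lesssim\kappa^{3/2}N^{-1/2}$.*

*Proof.* Write $S=S_{\mu_K}$. Norms and inner products of operators are Hilbert–Schmidt.

*Step 1: reduction to the maximizers of the $Z_i$.* Let $O$ be an independent, uniformly distributed orthogonal $N\times N$ matrix, and put $Z_i'=\sum_jO_{ij}Z_j$. The family $(Z'_i)$ has the same law as $(Z_i)$ and gives the same $Q$. Each row of $O$ has the law of a normalized standard Gaussian vector, and $\pi_z$ is unchanged when $z$ is multiplied by a positive constant. So on $\Omega$ the average of $\pi_{Z_i'/\sqrt v}$ over $O$ is $\widehat\mu$. With $\pi_i=\pi_{Z_i/\sqrt v}$, Jensen's inequality gives
$$\mathbb E\big[1_\Omega\|S_{\widehat\mu}-S\|\big]\le\mathbb E\Big[1_\Omega\Big\|\frac1N\sum_iS_{\pi_i}-S\Big\|\Big].$$

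*Step 2: leaving one curve out.* Let $\varphi(y)=(\min\{\max\{y,1/4\},4\})^{-1/2}$. This function is $4$-Lipschitz and takes values in $[1/2,2]$. Put $v_i=v-Z_i^2/N$ and $a_i=\varphi(v_i)$, so that $a_i$ is independent of $Z_i$. We claim that, almost surely on $\Omega$,
$$\|S_{\pi_i}-\Psi(a_i,Z_i)\|\le10\big(\eta+\|Z_i\|_\infty^2/N\big). \tag{7}$$
The left side is at most $5$, so we may assume $\|Z_i\|_\infty^2\le N/2$. Then $1/4\le v_i\le5/4$ and $a_i^2=1/v_i$. We have $Z_i^2/v=y/(1+y/N)$ with $y=a_i^2Z_i^2$, and this is strictly increasing in $y$. Thus $\pi_i$ is the Dirac mass at the maximizer of $a_i|Z_i|$. The left side of (7) is then at most $\|1-1/v_i\|_\infty\le4\|v_i-1\|_\infty$, which proves the claim.

Put $U_i=\Psi(a_i,Z_i)-S$. These variables are exchangeable and bounded by $5$, so
$$\mathbb E\Big\|\frac1N\sum_iU_i\Big\|^2\le\frac{25}N+|\mathbb E\langle U_1,U_2\rangle| .$$
By (6) and (7), it is enough to show that $|\mathbb E\langle U_1,U_2\rangle|\lesssim\kappa^3/N$.

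*Step 3: leaving two curves out.* Let $a=\varphi(N^{-1}\sum_{j\ge3}Z_j^2)$. For $i=1,2$, put $V_i=\Psi(a,Z_i)-S$ and $W_i=U_i-V_i$.

Given $Z_3,\dots,Z_N$, the variables $V_1$ and $V_2$ are independent with the same mean. By Lemma 2, and by (6) for $N-2$ curves,
$$0\le\mathbb E\langle V_1,V_2\rangle=\mathbb E\big\|\mathbb E(V_1\mid Z_3,\dots,Z_N)\big\|^2\lesssim\kappa^2\,\mathbb E\|a-1\|_\infty^2\lesssim\kappa^3/N .$$
Next, $\|a_1-a\|_\infty\le4\|Z_2\|_\infty^2/N$. Applying both parts of Lemma 2 given $Z_2,\dots,Z_N$, we get
$$\mathbb E\big\|\mathbb E(W_1\mid Z_2,\dots,Z_N)\big\|\lesssim\kappa^2/N,\qquad\mathbb E\|W_1\|^2\lesssim\kappa^2/N .$$
Since $V_2$ is a function of $Z_2,\dots,Z_N$ and is bounded by $5$, the first estimate gives $|\mathbb E\langle W_1,V_2\rangle|\lesssim\kappa^2/N$. The same holds for $\mathbb E\langle V_1,W_2\rangle$ by symmetry. The second estimate and the Cauchy–Schwarz inequality give $|\mathbb E\langle W_1,W_2\rangle|\lesssim\kappa^2/N$. Adding the four terms finishes the proof. ∎

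**Theorem 5.** *Let $X_0,X_1,\dots,X_n$, $n\geq 2$, be independent Gaussian elements of $C$ with mean $m$ and covariance $K\in\mathcal G_0$. Let $0<\alpha\le1$.*

*(a) With $\bar X$ and $\widehat K$ computed from $X_1,\dots,X_n$,*
$$\mathbb E\min\Big\{1,\ \big|\widehat M_\alpha^*(X_0,\bar X)^2-M^*_\alpha(X_0,m;K)^2\big|\Big\}\lesssim\frac{\kappa^{3/2}}{\alpha^2\sqrt n}.$$

*(b) The order $n^{-1/2}$ is optimal, even if $K$ is known. There is $c=c(K,\alpha)>0$ such that every estimator of $M^*_\alpha(X_0,m;K)^2$ based on $X_0,\dots,X_n$ has, for some $m$, an error larger than $c/\sqrt n$ with probability at least $1/4$.*

*Proof.* (a) The bound is trivial unless $N\ge\max\{4,\kappa\}$. By (6), $\mathbb P(\Omega^c)\lesssim\sqrt{\kappa/N}$, so we may work on $\Omega$. Put
$$Z_0=\frac{X_0-m}{\sigma},\qquad \bar Z=\frac{\bar X-m}{\sigma},\qquad\widehat z=\frac{Z_0-\bar Z}{\sqrt v},\qquad \widehat R(s,t)=\frac{Q(s,t)}{\sqrt{v(s)v(t)}}.$$
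We must compare $q(\widehat R,\widehat\mu,\widehat z)$ with $q(R,\mu_K,Z_0)$.

First keep the measure $\widehat\mu$ fixed. On $\Omega$ we have $\|\widehat R-R\|_\infty\lesssim\eta$ and $|\widehat z-Z_0|\lesssim\eta|Z_0|+|\bar Z|$. On positive operators, the map
$$A\mapsto A(A+\alpha I)^{-2}=(A+\alpha I)^{-1}-\alpha(A+\alpha I)^{-2}$$
is bounded by $\alpha^{-1}$ in operator norm. By the resolvent identity it is $3\alpha^{-2}$-Lipschitz. Given $Q$, the squared $L^2(\widehat\mu)$-norms of $Z_0$ and $\bar Z$ have expectations $1$ and $1/n$. So the second expression in (1) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[\,|q(\widehat R,\widehat\mu,\widehat z)-q(R,\widehat\mu,Z_0)|\ \big|\ Q\big]\lesssim\alpha^{-2}(\eta+n^{-1/2}). \tag{8}$$

Now change the measure. For a probability measure $\mu$, let $A_\mu=S_\mu(S_\mu+\alpha I)^{-1}=I-\alpha(S_\mu+\alpha I)^{-1}$. Then $\|A_\mu\|_{HS}\le\alpha^{-1}$ and $\|A_\mu-A_\nu\|_{HS}\le\alpha^{-1}\|S_\mu-S_\nu\|_{HS}$. By (1), $q(R,\mu,z)=\langle A_\mu^2z,z\rangle_R$ for $z\in\mathcal H(R)$.

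Expand $Z_0=\sum_j\xi_jf_j$, where $(f_j)$ is an orthonormal basis of $\mathcal H(R)$ and the $\xi_j$ are independent standard normal variables. The series converges uniformly almost surely. For any partial sum $z$ and any symmetric trace class $A$, the expectation $\mathbb E|\langle Az,z\rangle_R|$ is at most the trace norm $\|A\|_1$. Fatou's lemma therefore gives, for fixed $\mu$ and $\nu$,
$$\mathbb E|q(R,\mu,Z_0)-q(R,\nu,Z_0)|\le\|A_\mu^2-A_\nu^2\|_1\le2\alpha^{-2}\|S_\mu-S_\nu\|_{HS}. \tag{9}$$
Apply (9) given $Q$, with $\mu=\widehat\mu$ and $\nu=\mu_K$. Together with (6), (8) and Lemma 3, this proves (a).

(b) We use Le Cam's two-point method. Fix a unit vector $f\in\mathcal H(R)$, and let $m_0=0$ and $m_1=\sigma f/\sqrt{n+1}$. The corresponding laws $\mathbb P_0,\mathbb P_1$ of $(X_0,\dots,X_n)$ differ by a shift of Cameron–Martin norm one. Hence $\int\min(d\mathbb P_0,d\mathbb P_1)=2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function.

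Let $\theta_i=M^*_\alpha(X_0,m_i;K)^2$, and let $\beta$ be the bilinear form of $q(R,\mu_K,\cdot)$. Then
$$\sqrt{n+1}\,(\theta_0-\theta_1)=2\beta(X_0/\sigma,f)-\beta(f,f)/\sqrt{n+1}.$$
Under $\mathbb P_0$ this variable is Gaussian, and its variance does not depend on $n$. The variance is positive because $\beta(\cdot,f)\neq0$ and $K\in\mathcal G_0$. So for some $c>0$ we have $\mathbb P_0(|\theta_0-\theta_1|\le2c/\sqrt n)\le0.1$ for all $n$. Outside this event, no estimate is within $c/\sqrt n$ of both $\theta_0$ and $\theta_1$. The two error probabilities therefore add up to at least $0.5$. ∎

**Remark 2.** The covariance enters the upper bound only through $\kappa$, which is itself $\mathcal W$-invariant. We do not claim that the powers of $\kappa$ and $\alpha$ are optimal. For non-Gaussian samples, or for an arbitrary fixed curve in place of $X_0$, we have proved only the consistency in Theorem 4.
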